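# How many taps replace the conjugate input? Sharp thresholds for fully complex-valued neural predictors of polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An augmented fully complex-valued neural network receives past samples of a signal together with their conjugates. We ask whether a longer memory can replace the conjugates. The networks have biases and a linear output, and operate in a disc where the activation is analytic. The signal is a noise-free observation of a polynomial system on $\mathbb R^n$ whose complexification is proper and has finitely many periodic points of each period. For almost every complex polynomial observable of sufficiently large degree, we prove that $n+1$ taps make the conjugate input redundant for uniform approximation on compact sets. For polynomially invertible systems with a nondegeneracy condition at short periodic orbits, we also determine the cost of removing it. The output weights of a tanh predictor grow at most polynomially in the reciprocal of the error from $\max\{n+1,\lfloor 3n/2\rfloor\}$ taps on, and they stay bounded from $2n+1$ taps on. The augmented predictor has bounded output weights already with $n+1$ taps. On sets with interior, each statement fails for an open set of observables if fewer taps are used.

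**Keywords:** Complex-valued neural networks; Augmented input; Delay coordinates; Polynomial approximation; Wirtinger calculus

## 1. Introduction

Fully complex-valued neural networks (FCVNNs) use analytic activation functions (Kim & Adali, 2003). Away from the singularities of the activation, their output is analytic in the input, so they are not universal approximators on sets with interior (Voigtlaender, 2023). A remedy borrowed from widely linear estimation (Mandic & Goh, 2009; Picinbono & Chevalier, 1995) is to supply the conjugate of the input as well. Xu, Zhang, and Mandic (2015) proved convergence of gradient training for such augmented networks, assuming bounded weights. They also reported that, with two taps, the augmented network predicts a chaotic signal better than the standard one.

That comparison holds the number of taps fixed. The samples of a deterministic signal are functionally related, however, so the conjugate of one sample may be recoverable from analytic functions of several others. How many taps does this take, and how large must the weights be?

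Two lines of work come close to this question. Delay embedding theory describes when the taps determine the state (Sauer, Yorke, & Casdagli, 1991; Takens, 1981, 2002), or determine it almost surely (Barański, Gutman, & Śpiewak, 2020). It gives no predictor that is complex analytic in the taps. Recovery of the state by polynomials was studied as algebraic observability by Sontag (1979).

In several complex variables, one asks for embeddings of a closed $n$-manifold in $\mathbb C^M$ on which analytic polynomials are dense. Topological embeddings exist for $M=n+1$ (Vodovoz & Zaidenberg, 1971). Smooth ones with $M>n$ have been obtained for $M\ge\lfloor3n/2\rfloor$ (Forstnerič & Rosay, 1993; Løw & Wold, 2009), for $M\ge\lfloor5n/4\rfloor$ (Gupta & Shafikov, 2025), and for $n\le11$ (Arosio, Samuelsson Kalm, & Wold, 2025). These constructions perturb the coordinates freely and by specially chosen functions. In a delay line all coordinates come from one observable, and we want a conclusion for almost every member of a finite-dimensional family.

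This paper answers the question for noise-free polynomial systems, under assumptions (B1) and (B2) of Section 4 and for observables of sufficiently large degree. Its contributions are the following.

- Under (B1), for almost every observable, standard networks with $n+1$ taps approximate every continuous function of the taps on every compact set of states. The system need not be invertible.
- Under (B1) and (B2), for almost every observable, the conjugates of $2n+1$ consecutive samples are exact polynomials in those samples.
- Under (B1) and (B2), for tanh networks on a compact set of states with interior, the least number of taps that works for almost every observable is given by the table below.

| Requirement for uniform prediction error $\varepsilon\to0$ | Augmented | Standard |
|---|---|---|
| Some network attains the error | $n+1$ | $n+1$ |
| Output weights polynomial in $1/\varepsilon$ | $n+1$ | $\max\{n+1,\lfloor3n/2\rfloor\}$ |
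| Output weights bounded | $n+1$ | $2n+1$ |

The main step treats the observable and its conjugate as independent, as in Wirtinger calculus. A failure of approximation then forces a chain of complex states that are confused alternately by the one and by the other, and a dimension count rules out long chains. The two relations resemble the pair of involutions of Moser and Webster (1983). Reduction to subvarieties is familiar from Anderson, Izzo, and Wermer (2004), and the dimension counts for pairs of states follow Sauer et al. (1991).

Section 2 collects the classical facts that we use, and Section 3 describes the predictors. Section 4 contains the main results and their proofs. Section 5 works out examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

The superscripts $(\cdot)^*$, $(\cdot)^T$ and $(\cdot)^H$ stand for conjugate, transpose and conjugate transpose, and $F'$ is the complex Jacobian matrix of $F$. Polynomials have complex coefficients and never involve conjugated variables. For a compact set $K\subset\mathbb C^M$, $P(K)$ is the closure of the polynomials in $C(K)$.

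Let $\mathcal H$ be the space of polynomials of degree at most $D$ on $\mathbb C^n$, with a fixed norm and Lebesgue measure. For $h\in\mathcal H$ put $h^\#(x)=(h(x^*))^*$. Thus $h^\#$ has the conjugated coefficients, and it equals $h^*$ on $\mathbb R^n$.

### 2.2. Polynomial maps

A map is proper if preimages of compact sets are compact. For (F1) and the dimension theory used below, see Łojasiewicz (1991). For (F3), see Hörmander (1983, Appendix A.2).

**(F1)** A proper polynomial map $\pi$ on a complex algebraic set $Z$ has finite fibres and maps algebraic subsets onto algebraic sets of the same dimension. The ring $\mathbb C[Z]$ is a finitely generated module over its subring $\mathbb C[\pi]$.

**(F2)** In this situation, suppose that a point $p$ has exactly one preimage, and that this is a smooth point of $Z$ where the differential of $\pi$ is injective. Then there is a polynomial $c$ with
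$$c(p)=1,\qquad (c\circ\pi)\,\mathbb C[Z]\subset\mathbb C[\pi].\tag{1}$$
Indeed, $\mathbb C[Z]/\mathfrak m_p\mathbb C[Z]=\mathbb C$ for the maximal ideal $\mathfrak m_p$ of $p$, so Nakayama's lemma applies to $\mathbb C[Z]/\mathbb C[\pi]$. If the hypothesis holds at every point of $\pi(Z)$, the Nullstellensatz gives $\mathbb C[Z]=\mathbb C[\pi]$.

**(F3)** If a polynomial map $F$ on $\mathbb C^n$ has a bounded zero set, there is $a\in\mathbb R$ such that $\|F(x)\|\ge\|x\|^a$ for large $\|x\|$. If $F$ is proper, one can take $a>0$.

**(F4)** Consider a constructible family of subsets of $\mathcal H$, or of $\mathcal H\times\mathcal H$, indexed by a set of dimension $k$. If each member has codimension greater than $k$, their union lies in a proper algebraic subset. The same holds for semialgebraic families and real dimensions. A proper complex algebraic subset of $\mathcal H\times\mathcal H$ contains $(h,h^\#)$ only for a null set of $h$, because a nonzero polynomial in the coefficients and their conjugates vanishes on a null set.

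### 2.3. Polynomial approximation

See Stout (2007) for background.

**(F5)** If $P(K)=C(K)$, then $K$ is polynomially convex. A polynomially convex set has arbitrarily small Stein neighbourhoods and arbitrarily small polynomially convex compact neighbourhoods. By Cartan's theorem, an analytic function on a closed complex submanifold of a Stein open set extends to that set.

**(F6)** If $G$ is analytic near a polynomially convex compact set $K$, there are $C>0$, $\gamma<1$ and polynomials $p_k$ of degree at most $k$ with $\max_K|G-p_k|\le C\gamma^k$ (Siciak, 1981).

**(F7)** Let a smooth real $n$-manifold in $\mathbb C^n$, $n\ge2$, have a point whose tangent space contains exactly one complex line. If the Bishop invariant there is less than $1/2$, then nonconstant analytic discs have their boundaries on the manifold, arbitrarily near that point (Bishop, 1965). The invariant depends continuously on the 2-jet, and it is zero at the origin for
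$$t\mapsto(t_1+it_2,\ t_1^2+t_2^2,\ t_3,\dots,t_n),\qquad t\in\mathbb R^n.\tag{2}$$

## 3. Standard and augmented predictors

Let $T:\mathbb R^n\to\mathbb R^n$ be a polynomial map, which we also regard as a map of $\mathbb C^n$. An observable $h\in\mathcal H$ and an initial state $x\in\mathbb R^n$ produce the signal $z(t)=h(T^tx)$. The tap vector and the desired output of one-step-ahead prediction are
$$\Phi_M^h(x)=\big(h(x),h(Tx),\dots,h(T^{M-1}x)\big)^T,\qquad d(x)=h(T^Mx).\tag{3}$$
We omit indices of $\Phi$ when they are clear.

Fix $R>0$ and a nonpolynomial function $g$ that is analytic on a disc containing $\{|s|\le R\}$, for example $\tanh$ with $R<\pi/2$. An *augmented network* on a compact set $K\subset\mathbb C^M$ is a function
$$y(\mathbf z)=\sum_{l=1}^Nw_{0l}\,g(\mathbf u_l^T\mathbf z+\mathbf v_l^T\mathbf z^*+b_l)\tag{4}$$
in which every argument of $g$ has modulus at most $R$ on $K$. It is a *standard network* if all $\mathbf v_l$ vanish. This is the model of Xu et al. (2015) with biases and a linear output node. The restriction to a disc corresponds to their assumption (A2).

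For a compact set of states $Y\subset\mathbb R^n$, let $W^s(\varepsilon)$ be the infimum of $\|\mathbf w_0\|_1=\sum_l|w_{0l}|$ over standard networks on $\Phi(Y)$, of any width, with $\max_Y|y\circ\Phi-d|\le\varepsilon$. Define $W^a(\varepsilon)$ in the same way for augmented networks. The infimum of the empty set is $\infty$, and $\varepsilon$ is always small.

The next lemma is a version of the usual extraction of monomials from an activation (Geuchen & Voigtlaender, 2023; Mhaskar, 1996).

**Lemma 3.1.** *Let $K\subset\mathbb C^M$ be compact.*

*(i) A fixed polynomial is approximated within $\varepsilon$ on $K$ by standard networks with $\|\mathbf w_0\|_1=O(1)$ and $N=O(\log^M(1/\varepsilon))$. The closure of the standard networks is $P(K)$, and that of the augmented networks is $C(K)$.*

*(ii) Let $g=\tanh$, let $K$ be polynomially convex, and let $G$ be analytic near $K$. Then $G$ is approximated within $\varepsilon$ by standard networks with $\|\mathbf w_0\|_1\le\varepsilon^{-C}$ and $N=O(\log^{M+1}(1/\varepsilon))$.*

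**Proof.** Rescale so that $\|\mathbf z\|_1\le1$ on $K$. Put $a_k(b)=(R/4)^kg^{(k)}(b)/k!$. For $|b|\le R/2$, Cauchy's inequality gives $|a_k(b)|\le C2^{-k}$. Let $\boldsymbol\theta$ range over the vectors of $L$th roots of unity. For a multi-index $\alpha$ with $|\alpha|=k<L$, Taylor expansion gives
$$L^{-M}\sum_{\boldsymbol\theta}\boldsymbol\theta^{-\alpha}g\Big(b+\frac R4\boldsymbol\theta^T\mathbf z\Big)=\frac{k!}{\alpha!}a_k(b)\,\mathbf z^\alpha+O(2^{-L}),\tag{5}$$
since all other surviving terms have degree at least $L$.

The number $\gamma_k=\max_{|b|\le R/2}|a_k(b)|$ is positive because $g$ is not a polynomial. Choose a maximizing bias for each degree. By (5), a polynomial $\sum c_\alpha\mathbf z^\alpha$ of degree $k<L$ is approximated with
$$N\le(k+1)L^M,\qquad \|\mathbf w_0\|_1\le\Gamma:=\sum_\alpha|c_\alpha|/\gamma_{|\alpha|},\qquad\text{error }O(\Gamma2^{-L}).$$
Conversely, each standard neuron belongs to $P(K)$, by the Taylor series of $g$. An augmented network is a standard network in $(\mathbf z,\mathbf z^*)$, so the Stone–Weierstrass theorem completes (i).

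For $\tanh$, the partial fraction expansion gives $|g^{(k)}(0)|/k!\ge2(2/\pi)^{k+1}$ for odd $k$. For even $k$, Cauchy's inequality gives $\gamma_k\ge(R/2)|a_k'(0)|$. Hence $\gamma_k\ge c^{k+1}$ for all $k$ and some $c>0$. Apply (F6) on a polynomially convex neighbourhood of $K$. The approximants are uniformly bounded on a ball, so their coefficient sums grow at most exponentially in $k$, and so does $\Gamma$. Taking $k$ and $L$ to be suitable multiples of $\log(1/\varepsilon)$ proves (ii). □

## 4. Analysis of the number of taps

We use the following assumptions.

**(B1)** The map $T:\mathbb C^n\to\mathbb C^n$ is proper, and each iterate has finitely many fixed points in $\mathbb C^n$.

**(B2)** The map $T$ has a polynomial inverse. At every complex point of least period $p<2n$, the matrix $(T^p)'$ has a cyclic vector.

**Remark 4.1.** Assumption (B1) holds if $T$ has degree at least two and its top homogeneous part vanishes only at the origin of $\mathbb C^n$, since $T$ and all the maps $T^p-\mathrm{id}$ are then proper. This covers almost every polynomial map of a given degree at least two. Both assumptions hold for invertible linear maps with distinct eigenvalues, none of them a root of unity. They also hold for the Hénon maps of Section 5.

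Throughout this section, $D\ge D_0(T)$. We take $D_0\ge3(n+2)^2$, so that $\mathcal H$ interpolates arbitrary 2-jets at any $(n+2)^2$ distinct points. Lemma 4.3 may increase $D_0$.

Call a point *wandering* if its forward orbit is infinite. Under (B1), only countably many points are not wandering. The *grand orbit* of $x$ consists of all $x'$ with $T^ix=T^jx'$ for some $i,j\ge0$. It is countable. If $x$ is wandering, its grand orbit carries an integer-valued height $\tau$ with $\tau\circ T=\tau+1$.

Call a wandering point *free* if $(T^{2n+1})'$ is invertible there. Every nonempty open subset of $\mathbb R^n$ contains uncountably many free points. The 2-jets of $h\circ T^j$, $0\le j\le2n+1$, can be prescribed arbitrarily at a free point, and simultaneously at two free points in different grand orbits.

**Lemma 4.2.** *Assume (B1), and let $M\le2n+1$. If $x\in\mathbb C^n$ is wandering and $T^{M-1}x\ne T^{M-1}x'$, then $h\mapsto\Phi^h_M(x)-\Phi^h_M(x')$ maps $\mathcal H$ onto $\mathbb C^M$. Consequently, for almost every $h$,*
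$$x,x'\in\mathbb R^n,\quad\Phi_{n+1}(x)=\Phi_{n+1}(x')\quad\Longrightarrow\quad T^nx=T^nx'.\tag{6}$$

**Proof.** If $x'$ lies in the grand orbit of $x$, exchange the points if necessary so that $\tau(x')\le\tau(x)$. In either case, for $j<M$ the point $T^jx$ differs from $T^jx'$, and from $T^ix$ and $T^ix'$ for all $i<j$. The linear system is therefore triangular in the values $h(T^jx)$, which proves surjectivity.

Real pairs depend on $2n$ real parameters. Each pair at which surjectivity holds imposes $2n+2$ real conditions, so (F4) excludes these pairs. The other pairs that could violate (6) consist of two distinct non-wandering points. There are countably many of them, and almost every $h$ separates each. □

**Lemma 4.3.** *Assume (B1). For all sufficiently large $D$ and almost every $h$, the map $\Phi_{n+1}^h:\mathbb C^n\to\mathbb C^{n+1}$ is proper.*

**Proof.** Write $x_j=T^jx$ for $0\le j\le n$. When these points are distinct, the equations $h(x_j)=0$ are $n+1$ independent conditions. By (F4), all $h$ that satisfy them for some such $x$ lie in a proper algebraic set $\Sigma\subset\mathcal H$.

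For $i\ne j$ the map $T^i-T^j$ has finitely many zeros. By (F3) there are $a,b>0$, depending only on $T$, such that for large $\|x\|$
$$\|x\|^a\le\|x_j\|\le\|x\|^b,\qquad\|x_i-x_j\|\ge\|x\|^{-b}.$$
Define elements of $\mathcal H$ by
$$p_j(\zeta)=\left(\frac{x_j^H\zeta}{\|x_j\|^2}\right)^{D-n}\prod_{i\ne j}\frac{(x_j-x_i)^H(\zeta-x_i)}{\|x_j-x_i\|^2}.$$
Then $p_j(x_i)=\delta_{ij}$ and $\|p_j\|\le C\|x\|^{2nb-a(D-n)}$. For large $D$, this bound tends to zero as $\|x\|\to\infty$. Since $h-\sum_jh(x_j)p_j\in\Sigma$, we have
$$\operatorname{dist}(h,\Sigma)\le\sum_j|h(x_j)|\,\|p_j\|.$$
If $h\notin\Sigma$, it follows that $\max_j|h(x_j)|\to\infty$. □

Call $x,x'\in\mathbb C^n$ *$h$-partners* if
$$\Phi^h_{n+1}(x)=\Phi^h_{n+1}(x'),\qquad T^nx\ne T^nx'.$$
Real pairs of partners are excluded by (6), but complex ones do occur. For a finite set $S\subset\mathbb C^n$, let $\delta(S)$ be the number of its points without an $h$-partner in $S$, plus the number without an $h^\#$-partner in $S$.

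**Lemma 4.4.** *Assume (B1). For almost every $h$, every set $S$ of at most $n+2$ wandering points satisfies*
$$2|S|\le(n+1)\,\delta(S).\tag{7}$$

**Proof.** By (F4), we may replace $h^\#$ by an independent polynomial $q$ and show that a violation confines $(h,q)$ to a proper algebraic set.

Let $S$ violate (7). Call $\{x,Tx,\dots,T^nx\}$ the window of $x$, and let $V$ be the union of the windows of the points of $S$. Link two points of $S$ when their windows meet, and let $k$ be the number of connected classes. In each class choose a point $x$ of greatest height. The points $Tx,\dots,T^nx$ are distinct and do not belong to the class. Windows from different classes are disjoint, so
$$|V|\ge|S|+nk.\tag{8}$$

Form a graph on $V$ with the edges $\{T^jx,T^jx'\}$, $0\le j\le n$, for all $h$-partners $x,x'\in S$. It has no loops, because $T^nx\ne T^nx'$. The partner equations say that $h$ is constant on each component. By interpolation, their rank is $|V|$ minus the number of components, which is at least half the number of non-isolated vertices. An isolated vertex lies in the window of a point that has no $h$-partner in $S$.

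The same argument applies to $q$. By (8) and the failure of (7), the equations on $(h,q)$ have total rank at least
$$|V|-\frac{n+1}2\,\delta(S)>nk.\tag{9}$$

Now number the points of $S$, and record the coincidences among the points of their windows and the two lists of partners. Only finitely many records are possible, and the record determines both $k$ and the rank. The configurations with the recorded coincidences form a constructible set. Its dimension is at most $nk$, because one point in each class determines the others up to finitely many choices. The conclusion follows from (9) and (F4). □

**Theorem 4.5 (Redundancy of the conjugate input).** *Assume (B1) and $D\ge D_0(T)$. For almost every $h\in\mathcal H$, the following hold for every compact $Y\subset\mathbb R^n$.*

*(a) If $M\ge n+1$, standard networks are dense in $C(\Phi_M(Y))$. They approximate every augmented network, and they predict $d$ with arbitrarily small uniform error.*

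*(b) If $M<n$ and $Y$ has interior points, neither $d$ nor the conjugate of any tap is a limit of standard networks in $L^2(Y)$. In contrast, $d$ is such a limit of augmented networks whenever $2M>n$.*

*If $M=n$ and $Y$ has interior points, the density in (a) fails for a nonempty open set of $h$.*

**Proof.** (a) Take $h$ as in Lemmas 4.2–4.4, and put $\Phi=\Phi^h_{n+1}$ and $K=\Phi(Y)$. By (6) and compactness, $T^n=\psi\circ\Phi$ on $Y$ for a continuous map $\psi:K\to\mathbb R^n$. All later samples are therefore continuous functions of the first $n+1$ taps. By Lemma 3.1, it suffices to prove $P(K)=C(K)$.

*Step 1: polynomials in $\mathbf z$ and $\psi(\mathbf z)$ are dense in $C(K)$.* The level sets of $\psi$ are finite, since $T^n$ has finite fibres. Given $F\in C(K)$, interpolate it by a polynomial on each level set. By compactness, that polynomial is close to $F$ on all nearby level sets. Combine finitely many of these polynomials by a partition of unity on $\psi(K)\subset\mathbb R^n$, and approximate the members of the partition by Weierstrass' theorem.

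*Step 2: a failure of approximation produces partners.* Suppose that $P(K)\ne C(K)$. Then a nonzero complex measure $\sigma$ on $K$ annihilates all polynomials. Let $Z\subset\mathbb C^n$ be the smallest algebraic set containing $Y\cap\Phi^{-1}(\operatorname{supp}\sigma)$. By (F1), $Z'=(\Phi,T^n)(Z)$ is algebraic. The projection $\pi:Z'\to\Phi(Z)$ is proper.

No point $p\in\Phi(Z)$ satisfies the hypothesis of (F2) for $\pi$. Otherwise, take $c$ as in (1). For every polynomial $f$, the function $c(\mathbf z)f(\mathbf z,\psi(\mathbf z))$ agrees with a polynomial on $\operatorname{supp}\sigma$, so its integral is zero. Step 1 gives $c\sigma=0$. Hence $c$ vanishes on $\operatorname{supp}\sigma$, and $c\circ\Phi$ vanishes on $Z$ by the minimality of $Z$. This contradicts $c(p)=1$.

Since $\pi$ has finite fibres, the points where $Z'$ is singular or the differential of $\pi$ is not injective lie in an algebraic subset of smaller dimension. Outside its image, every fibre of $\pi$ must contain at least two points. Thus every point of $Z$, outside an algebraic subset of smaller dimension, has an $h$-partner in $Z$. If $Z$ were finite, this exceptional subset would be empty and $Z$ would consist of real points, contrary to (6). So $\dim Z\ge1$.

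The set $Z$ is invariant under conjugation, being the algebraic closure of a set of real points. Since $T$ is real, conjugation takes $h$-partners to $h^\#$-partners. There is therefore an algebraic set $Z_1\subset Z$ of smaller dimension such that every point of $Z\setminus Z_1$ has partners of both kinds in $Z$.

*Step 3: the partners contradict Lemma 4.4.* Call a point of $Z$ bad if finitely many partner steps lead from it to $Z_1$ or to a non-wandering point. The map $\Phi_{n+1}^{h^\#}$ is proper, by conjugation. By (F1), the bad points lie in countably many algebraic sets of dimension less than $\dim Z$. Hence some $x\in Z$ is not bad.

Start with $S=\{x\}$, so that $\delta(S)=2$. While $\delta(S)>0$, choose a point of $S$ that lacks a partner of one kind in $S$, and add such a partner from $Z$. This removes at least one deficiency. It creates at most one, because the new point already has a partner of that kind. We thus reach either $\delta(S)=0$, or $|S|=n+2$ with $\delta(S)\le2$. All points of $S$ are wandering, and both outcomes contradict (7).

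(b) For $M<n$, consider the first-order differential operator
$$L\varphi=\det\frac{\partial(\varphi,\Phi_M)}{\partial(x_1,\dots,x_{M+1})}.$$
By the chain rule, $L(y\circ\Phi_M)=0$ in the interior of $Y$ for every standard network $y$. This equation passes to $L^2$ limits in the sense of distributions. At a free point we can choose $(h,q)$ so that $Ld$ and all $L(q\circ T^j)$, $j<M$, are nonzero. By (F4), for almost every $h$ the polynomials $Ld$ and $L(h^\#\circ T^j)$ are nonzero, and so they do not vanish identically on any open set. This proves the first assertion.

The second is a complex version of the probabilistic Takens theorem (Barański et al., 2020). By (a) we may assume $n/2<M\le n$. Consider the triples $(h,x,x')$ with real states for which $\Phi_M(x)=\Phi_M(x')$ and the map of Lemma 4.2 is onto. They form a semialgebraic set of dimension at most $\dim_{\mathbb R}\mathcal H+2n-2M$, so their projection to $(h,x)$ is null. By Fubini's theorem, for almost every $h$ the taps of almost every state $x$ determine $d(x)$ among all real states.

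On a compact set $Y'\subset Y$ of such states, $d$ is a continuous function of the taps. Extend this function to $\Phi_M(Y)$ without increasing its maximum, and apply Lemma 3.1. Letting the measure of $Y\setminus Y'$ tend to zero proves the assertion.

Finally, let $M=n$. If $n\ge2$, give $\Phi_n$ the 2-jet (2) at a free interior point of $Y$. Then $\det\Phi_n'=2(t_2-it_1)+O(\|t\|^2)$ vanishes transversally. Every nearby $h$ therefore gives a complex tangent with small Bishop invariant, and (F7) gives a nonconstant analytic disc with boundary in $\Phi_n(Y)$. If polynomials were dense, the conjugates of its boundary coordinates would also extend analytically, and the disc would be constant.

If $n=1$, rescale the curve $t^2+i(t^3-t)$, $|t|\le2$, to an interval in $Y$. Every nearby curve contains a loop with $\oint z^*dz\ne0$, so $z^*$ is not a uniform limit of polynomials on it. □

**Theorem 4.6 (Size of the weights).** *Assume (B1), (B2) and $D\ge D_0(T)$. For almost every $h\in\mathcal H$ and every compact $Y\subset\mathbb R^n$:*

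*(a) If $M\ge n+1$, then $W^a(\varepsilon)=O(1)$.*

*(b) If $M\ge\max\{n+1,\lfloor3n/2\rfloor\}$ and $g=\tanh$, then $W^s(\varepsilon)\le\varepsilon^{-C}$ for some $C$.*

*(c) If $M\ge2n+1$, then $W^s(\varepsilon)=O(1)$. Moreover, $d$ and the conjugates of all taps are polynomials in the taps, identically on $\mathbb R^n$.*

*Each bound is attained with a number of hidden nodes polynomial in $\log(1/\varepsilon)$.*

**Proof.** We first determine the rank of $\Phi_M'(x)$ for $n\le M\le2n$.

Suppose that $x$ has least period $p<M$; there are finitely many such points. Put $A=(T^p)'(x)$. The rows of $\Phi_M'(x)$ are $\xi_iA^l$, where $0\le i<p$ and $i+lp<M$, and the vectors $\xi_i=(h\circ T^i)'(x)$ can be prescribed. Let $l_i$ be the number of rows with index $i$, and let $\xi$ be a cyclic row vector of $A$. The choice $\xi_i=\xi A^{l_0+\dots+l_{i-1}}$ produces the rows $\xi,\xi A,\dots,\xi A^{M-1}$. So the rank at $x$ is $n$ for some $h$, and hence for almost every $h$.

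At every other point, $x,\dots,T^{M-1}x$ are distinct, and $h\mapsto\Phi_M'(x)$ is onto $\mathbb C^{M\times n}$. Matrices of rank less than $n$ have complex codimension $M-n+1$. By (F4), for almost every $h$:

1. $\Phi_{2n}'$ has rank $n$ on $\mathbb C^n$.
2. The Jacobian of $\Psi=(\Phi^h_{n+1},\Phi^{h^\#}_{n+1})$ has rank $n$ on $\mathbb C^n$; here the codimension is $n+3$.
3. $\Phi_M'$ has rank $n$ on $\mathbb R^n$ if $2(M-n+1)>n$, that is, if $M\ge\lfloor3n/2\rfloor$.

Next, $\Phi_{2n+1}$ and $\Psi$ are injective on $\mathbb C^n$ for almost every $h$. By Lemma 4.2, a pair of distinct points that includes a wandering point imposes $2n+1$ conditions on $h$ in the first case and $2n+2$ conditions on $(h,q)$ in the second. Pairs depend on only $2n$ complex parameters, and the remaining pairs are countable.

Both maps are proper by Lemma 4.3. Hence (F2) gives
$$\mathbb C[\Phi_{2n+1}]=\mathbb C[\Psi]=\mathbb C[x_1,\dots,x_n].\tag{10}$$
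This ring contains $d$ and every $h^\#\circ T^j$, and $\Psi=(\mathbf z,\mathbf z^*)$ on real states. Parts (a) and (c) follow from Lemma 3.1(i).

For (b), let $\Phi$ consist of the first $M_1=\max\{n+1,\lfloor3n/2\rfloor\}$ taps. By (6) and item 3, $\Phi$ is injective on $Y$ and has complex rank $n$ there. It is therefore an injective immersion near the closure of some bounded complex neighbourhood $U$ of $Y$. The image $\Phi(U)$ is a closed complex submanifold of $\mathbb C^{M_1}\setminus\Phi(\partial U)$.

By Theorem 4.5 and (F5), $\Phi(Y)$ is polynomially convex and has a Stein neighbourhood that avoids $\Phi(\partial U)$. Cartan's theorem gives an analytic function $G$ on that neighbourhood with $G\circ\Phi=d$ on $Y$. Lemma 3.1(ii) now applies. □

**Theorem 4.7 (Sharpness).** *Assume (B1), (B2) and $D\ge D_0(T)$, and let the compact set $Y$ have interior points. In each case below, there is a nonempty open set of $h\in\mathcal H$ for which the conclusion holds for all small $\varepsilon$, with a constant $c>0$ depending on $h$.*

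*(a) If $M\le n$, then $W^a(\varepsilon)=W^s(\varepsilon)=\infty$.*

*(b) If $n<M<\lfloor3n/2\rfloor$, then $W^s(\varepsilon)\ge\exp(c/\varepsilon)$.*

*(c) If $M\le2n$, then $W^s(\varepsilon)\ge c/\varepsilon$.*

**Proof.** (a) Take two free interior points of $Y$ in different grand orbits. Prescribe jets so that their taps agree, their desired outputs differ, and $(x,x')\mapsto\Phi(x)-\Phi(x')$ is a submersion $\mathbb R^{2n}\to\mathbb C^M$ at this pair. By the implicit function theorem, every nearby $h$ has two states in $Y$ with equal taps and different desired outputs. No function of the taps predicts both.

For (b) and (c) we need one estimate. Choose $\kappa>0$ so that $g$ is analytic near $\{|s|\le R+\kappa\}$, and fix a free interior point $x_0$ of $Y$. In a standard network, the arguments of $g$ are polynomials in $x$ of bounded degree and of modulus at most $R$ on $Y$. They therefore form a bounded set of polynomials. So there is $r>0$, independent of $h$ and of the network, such that they have modulus at most $R+\kappa$ on the complex ball $\|x-x_0\|\le r$. Decrease $r$ so that the real points of this ball lie in $Y$.

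Let $E=y\circ\Phi-d$ satisfy $|E|\le\varepsilon$ on $Y$. On the complex ball, $E$ is analytic and bounded by $\Lambda=C(1+\|\mathbf w_0\|_1)$, where $C\ge1$ does not depend on the network. For real vectors $a,b$ with $\|a-x_0\|\le r/2$ and $\|b\|<r/2$, we claim that
$$|E(a+ib)|\le\varepsilon\,(\Lambda/\varepsilon)^{4\|b\|/r}.\tag{11}$$
For $b\ne0$, apply the two-constants theorem to $\zeta\mapsto E(a+r\zeta b/(2\|b\|))$ in the upper half of the unit disc. The harmonic measure of the semicircle at $\zeta=is$ is $(4/\pi)\arctan s\le2s$. Taking $s=2\|b\|/r$ proves (11).

(b) Put $\nu=M-n+1$, so that $2\nu\le n$, and write $t=x-x_0$. Prescribe the following 2-jets at $x_0$. The first $n-1$ taps are $t_1,\dots,t_{n-1}$, the desired output is $t_n$, and the other taps are quadratic forms $\phi_1,\dots,\phi_\nu$ with
$$\partial\phi_k/\partial t_n=t_{2k-1}+it_{2k}.$$
For nearby $h$ and $x$, let $\xi(x)\in\mathbb C^n$ be the vector with last entry $1$ that is annihilated by the differentials of the first $n-1$ taps. Applying the differentials of the other taps to $\xi(x)$ defines a map from a neighbourhood of $x_0$ in $\mathbb R^n$ to $\mathbb C^\nu$. For the prescribed $h$, this map vanishes at $x_0$ and is a submersion there.

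Every nearby $h$ therefore has a real point $x$, with $\|x-x_0\|<r/4$, at which $\Phi'(x)\xi=0$ and $d'(x)\xi\ne0$. For every standard network, $E'(x)\xi=-d'(x)\xi$. Thus $\|E'(x)\|\ge\beta$ with $\beta>0$ independent of the network.

By (11), $|E|\le3\varepsilon$ on the complex ball of radius $r/(4\log(\Lambda/\varepsilon))$ about $x$. Cauchy's inequality gives
$$\beta\le(12/r)\,\varepsilon\log(\Lambda/\varepsilon),$$
and (b) follows.

(c) Take two free points in different grand orbits at distance less than $r/8$ from $x_0$. Prescribe jets as in (a), now making $\Phi(x)-\Phi(x')$ a complex submersion $\mathbb C^{2n}\to\mathbb C^M$. Every nearby $h$ has complex points $x,x'$ within $r/8$ of $x_0$ with equal taps and with $\beta=|d(x)-d(x')|>0$. A standard network takes the same value at both points. By (11),
$$\beta=|E(x)-E(x')|\le2\sqrt{\varepsilon\Lambda},$$
which proves (c). □

The range in Theorem 4.7(b) is nonempty for $n\ge4$. For almost every observable in that open set, both networks can predict to any accuracy. The augmented network does so with bounded output weights, whereas the standard network needs exponentially large ones.

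## 5. Examples

We first consider the Hénon recursion
$$x(t+1)=1-a\,x(t)^2+b\,x(t-1),\qquad a,b\in\mathbb R\setminus\{0\},\tag{12}$$
with state $(x(t),x(t-1))$, so that $n=2$. The map has a polynomial inverse. The equations for its periodic orbits have leading terms $ax(j)^2$, so they have finitely many complex solutions. Hence (B1) holds.

Put $c_j=-2ax(j)$. Products of one, two and three consecutive Jacobians have lower left entries $1$, $c_1$ and $c_1c_2+b$. If the product around an orbit of least period two or three were scalar, this entry would vanish for every cyclic shift. All $c_j$ would then be equal, and the orbit would be a fixed point. Non-scalar $2\times2$ matrices have cyclic vectors, so (B2) holds. The three thresholds for standard networks are therefore $3$, $3$ and $5$.

The last threshold can be checked by hand for the signal $z(t)=x(t)+ix(t-1)$ when $b^2\ne1$. Put
$$\omega=\frac{i(1+b)}{2a},\qquad u(t)=x(t)-\omega,\qquad\zeta(t)=z(t)-(1+i)\omega.$$
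Then $\zeta(t)=u(t)+iu(t-1)$, and (12) gives
$$a\,u(t)^2=\lambda-\zeta(t+1)-ib\,\zeta(t),\qquad 2\zeta(t)u(t)=\zeta(t)^2+u(t)^2+u(t-1)^2,\tag{13}$$
where $\lambda=1+a\omega^2-(1+i)(1+ib)\omega$. Its imaginary part is $(b^2-1)/(2a)$, so $\lambda\ne0$.

By (13), $u(t)^2$ and $\zeta(t)u(t)$ are polynomials in $z(t-1),z(t),z(t+1)$. The same is then true of $\zeta(t)$ times any polynomial in the state. The ring generated by the five taps $z(t-1),\dots,z(t+3)$ thus contains the ideal generated by $\zeta(t),\zeta(t+1),\zeta(t+2)$. At a common zero of these three functions, (13) would give $\lambda=a\,u(t)^2=-a\,u(t+1)^2=-\lambda$. So the ideal is the whole ring, and $z^*(t)=2x(t)-z(t)$ is a polynomial in five taps.

Four taps do not suffice. The two complex states with $\zeta(t)=\zeta(t+1)=0$ and $u(t)=\pm\sqrt{\lambda/a}$ have the same taps $z(t-1),\dots,z(t+2)$ but different values of $2x(t)-z(t)$.

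The Ikeda benchmark of Xu et al. (2015) has the form $T(z)=1+0.9\,z\,e^{i\alpha(|z|)}$, with $\alpha$ real and $h(z)=z$. It is not polynomial, so our theorems do not cover it, but it shows how the set of states matters. With two taps, the circle $|z|=r$ is mapped onto the boundary of the analytic disc $\zeta\mapsto(\zeta,1+0.9e^{i\alpha(r)}\zeta)$. The conjugate input is therefore not redundant on a disc of states centred at the origin.

On the other hand, $T$ is a homeomorphism that maps $\{|z|\le10\}$ into itself and multiplies area by $0.81$. Its attractor $Y=\bigcap_kT^k(\{|z|\le10\})$ has zero area and connected complement. Lavrentiev's theorem (see Stout, 2007) states that polynomials are dense on planar compact sets with empty interior and connected complement. On this attractor, a standard network is thus universal with a single tap.

## 6. Conclusions

For noise-free polynomial systems satisfying (B1), and for almost every polynomial observable of large degree, $n+1$ taps make the conjugate input unnecessary for approximation. Under the additional assumption (B2), its remaining advantage lies in the size of the output weights. A standard tanh predictor needs $\max\{n+1,\lfloor3n/2\rfloor\}$ taps to guarantee polynomial growth, and $2n+1$ taps to match the bounded weights that the augmented predictor has with $n+1$.

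These results concern what the networks can represent, and they do not assert that gradient training finds the approximants. Nonpolynomial dynamics, noise-driven signals, and thresholds in terms of the dimension of an attractor are not settled here.
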